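# Exact demixing of empirical distribution functions in linear time

Claude

*Autonomous unpublished manuscript*

## Abstract

A simulation that fails a two-sample test can be repaired by mixing it with a correction distribution, keeping as large a share of the simulation as possible. For the Kolmogorov-Smirnov test and $n$ observations, Munteanu and Wornowizki solve this problem up to a precision $\varepsilon$ in time $O(n\log(1/\varepsilon))$. They leave the Cramér-von Mises and Anderson-Darling tests open. We give a deterministic algorithm that solves the problem exactly in time $O(n)$ for all three two-sample statistics, with weights and critical values taken from the original samples. The joint sample is assumed to be ordered, and arithmetic operations, comparisons and square roots have unit cost. The algorithm also handles general bands, general positively weighted sums of squares, and any fixed number of simulations at once, with a constant depending on that number. In the same model it computes the Patra-Sen mixing proportion estimator exactly in linear time. For unordered samples, we show that comparison-based algorithms need order $n\log n$ comparisons.

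## 1 Introduction

Suppose that an analyst has an observed sample with empirical distribution function $F_e$ and a simulated sample with empirical distribution function $G_e$, and that a test rejects their homogeneity. To learn what the simulation lacks, the analyst can look for a shrinkage factor $s\in[0,1]$ and a distribution function $\mathcal H$ such that

$$\mathcal F=s\,G_e+(1-s)\,\mathcal H$$

passes the test against $F_e$. The largest possible $s$ measures how much of the simulation can be kept, and $\mathcal H$ describes what must be added.

Munteanu and Wornowizki [16] introduced this demixing problem for the Kolmogorov-Smirnov test. Their Theorems 6 and 7 show that a binary search, accelerated by two correction steps, solves it up to an additive precision $\varepsilon$ in time $O(n\log(1/\varepsilon))$. Here $n$ is the total number of observations, and sorting is not counted. They pose the extension to the Cramér-von Mises and Anderson-Darling tests as an open problem.

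We strengthen their result in three ways. The solution becomes exact and the factor $\log(1/\varepsilon)$ disappears. The two open tests are covered. Finally, several simulations, for example of different background processes, can be weighted simultaneously.

**Main result (Theorems 8 and 9).** *Fix the number $k$ of simulated samples. Let the test be given by a band containing $F_e$ strictly, or by a positive bound on a sum of squared deviations from $F_e$ with given positive weights. From the ordered joint sample, shrinkage factors of maximal total weight and an optimal correction can be computed exactly and deterministically with $O(n)$ arithmetic operations, comparisons and square roots. The constant depends only on $k$. For bands, no square roots are needed.*

The closest statistical work on the quadratic case is that of Patra and Sen [19]. They treat one known component and evaluate each candidate proportion by an isotonic regression. Combined with bisection, this again takes time $O(n\log(1/\varepsilon))$. Del Barrio et al. [4] compute a trimmed Kolmogorov distance at one prescribed contamination level.

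For a band and $k=1$, the optimal factor is a minimum of ratios over pairs of indices. Stout [22] and Bernholt et al. [5] solve closely related ratio problems in linear time, so we do not regard this special case as the main contribution. For bands and larger $k$ one obtains an implicitly given linear program, which is the setting of Chan's randomised method [7]. To our knowledge, no exact linear-time algorithm was known for the quadratic tests, even for $k=1$, and no deterministic one for bands with arbitrary fixed $k$.

Our method uses several known ideas:

- Parametric and multidimensional search are due to Megiddo [14, 15]. They were developed for convex optimisation in fixed dimension in [1, 17].
- Making each search step cheaper than the previous one is Frederickson's idea [10, 11]. See also [9, 22].
- We store isotonic fits in the way Overmars and van Leeuwen [18] store convex hulls. Raikova [21] has recently merged such fits without copying them, using nested bisection.

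We combine these so that a partly computed fit, valid on a whole polytope of shrinkage factors, speeds up the search in every dimension of the recursion. No general position assumption is made.

Section 2 states the optimisation problems and Section 3 describes the algorithm. Section 4 proves correctness, the linear runtime and the lower bound for unordered samples. Section 5 gives further applications, and Section 6 concludes.

## 2 Problem Definition

Let $G_{e,1},\dots,G_{e,k}$ be the empirical distribution functions of the simulated samples. Let $Z=\{z_1<\dots<z_m\}$ be the set of distinct values in the joint sample, where $2\le m\le n$. Put

$$F_i=F_e(z_i),\qquad g_i=(G_{e,1}(z_i),\dots,G_{e,k}(z_i)).$$

The shrinkage factors form a vector in $\Delta=\{s\in\mathbb R^k: s\ge0,\ |s|\le1\}$, where $|s|=s_1+\dots+s_k$. We write $\mathcal M^*$ for the set of distribution functions supported on $Z$ and consider the mixtures

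$$\mathcal F=\sum_{r=1}^k s_rG_{e,r}+(1-|s|)\,\mathcal H,\qquad s\in\Delta,\ \mathcal H\in\mathcal M^*.$$

With $h_i=(1-|s|)\mathcal H(z_i)$, their values are $\mathcal F_i=\langle s,g_i\rangle+h_i$, where

$$0\le h_1\le\dots\le h_{m-1}\le h_m=1-|s|. \tag{1}$$

We always have $\mathcal F_m=F_m=1$. The acceptance region $B$ has one of the two forms

$$B=\{\mathcal F: L_i\le \mathcal F_i\le U_i\text{ for all }i<m\},\qquad L_i<F_i<U_i, \tag{2}$$

$$B=\Big\{\mathcal F: \sum_{i<m}w_i(\mathcal F_i-F_i)^2\le c\Big\},\qquad w_i>0,\ c>0. \tag{3}$$

The bounds, the weights and $c$ are part of the input.

For two samples of sizes $n_1,n_2$, put $N=n_1n_2/n$. The Kolmogorov-Smirnov test with critical value $K_\alpha$ is (2) with $L_i=F_i-K_\alpha/\sqrt N$ and $U_i=F_i+K_\alpha/\sqrt N$. Truncating this band to $[0,1]$ has no effect. In the absence of ties, the two-sample Cramér-von Mises test [2] and Anderson-Darling test [20] are (3) with

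$$w_i=\frac Nn\qquad\text{and}\qquad w_i=\frac{Nn}{i(n-i)},$$

respectively. Ties only change the weights. As in [16], the region $B$ is determined by the original samples and stays fixed while the simulation is corrected.

The first task is **Problem 1**:

$$\max_{s\in\Delta}\ |s|\qquad\text{s.t.}\qquad \mathcal F\in B\ \text{ for some }\mathcal H\in\mathcal M^*.$$

Given a solution $s_{opt}$, **Problem 2** selects the correction $\mathcal H_{opt}$ among those with $\mathcal F\in B$. For (3), it minimises the sum of squares. For (2), it minimises $\max_{z\in M}|\mathcal F(z)-F_e(z)|$, where $M\subseteq Z$ is any prescribed set, possibly chosen after $s_{opt}$ is known.

For $k=1$ and the Kolmogorov-Smirnov band, these are the two problems of [16]. Their Problem 1 admits improper $\mathcal H$, but raising $\mathcal H(z_m)$ to 1 never leaves the band. Their Problem 2 uses a set $M_{norm}$ found by a linear scan, and its constraint $\mathcal H\ge\mathcal H_{min}$ already follows from $\mathcal F\in B$.

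We solve Problem 1 through a more general problem. Let $d$ be fixed, and let $P\subset\mathbb R^d$ be a nonempty bounded polytope given by $O(1)$ inequalities. Consider functions of two types:

$$\text{(I)}\qquad \Phi(x)=\max_{1\le i\le j\le p}\big(\lambda_i(x)-u_j(x)\big),$$

$$\text{(II)}\qquad \Phi(x)=q_0(x)+\min\Big\{\sum_{i=1}^p w_i\big(y_i(x)-h_i\big)^2:\ \beta_0(x)\le h_1\le\dots\le h_p\le\beta_1(x)\Big\}.$$

Here $\lambda_i,u_i,y_i,\beta_0,\beta_1$ are affine, $\beta_0\le\beta_1$ on $P$, all $w_i$ are positive, and $q_0$ is a convex polynomial of degree at most two. Both types are convex on $P$. For an affine $f_0$ and $\kappa>0$, **Problem 3** is

$$\min_{x\in P}\ \Psi(x),\qquad \Psi=f_0+\kappa\max\{\Phi,0\}.$$

To the band (2) we associate type I, with indices $0,\dots,m$ and

$$\lambda_i=L_i-\langle s,g_i\rangle,\quad u_i=U_i-\langle s,g_i\rangle\quad(0<i<m),\qquad \lambda_0=\lambda_m=0,\quad u_0=u_m=1-|s|. \tag{4}$$

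To the region (3) we associate type II, with $p=m-1$ and

$$y_i=F_i-\langle s,g_i\rangle,\qquad \beta_0=0,\qquad\beta_1=1-|s|,\qquad q_0=-c. \tag{5}$$

In Problem 3 we may assume that $p\ge2$ is a power of two. To arrange this, repeat the last index, and in type II divide its weight among the copies. This leaves $\Phi$ unchanged. In type II, the reason is that averaging $h$ over the copies preserves feasibility and does not increase the cost.

## 3 The Algorithm

We give the main procedure first and then its subroutines.

> **Algorithm 1: Demix**
>
> 1. Set up $\Phi$ by (4) or (5). Put $P\leftarrow\Delta$, $f_0(s)\leftarrow-|s|$ and $\kappa\leftarrow-2/\Phi(0)$.
> 2. Build a complete binary tree with leaves $1,\dots,p$. Initialise the leaves, and let $\mathcal U$ be the set of inner nodes.
> 3. $(s,S)\leftarrow$ **Minimise**$(P,0,\mathcal U)$.
> 4. $h\leftarrow$ **Correct**$(s)$.
> 5. Return $s$ and $\mathcal H=h/(1-|s|)$. If $|s|=1$, return any $\mathcal H\in\mathcal M^*$.

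Lines 2 and 3 solve any instance of Problem 3. The idea is to evaluate $\Phi$ bottom-up in the tree without knowing the argument $x$, while shrinking a polytope $C$ of candidates for $x$.

The evaluation depends on $x$ only through *tests*. A test submits an affine function $f$ and receives one of the answers "$f\ge0$" and "$f\le0$". Where $f$ vanishes, both answers are true, and either may be given.

### 3.1 The Merge step

Each node $v$ covers an interval $I_v$ of indices and stores a record of constant size. The Merge step computes this record from the records of the descendants. At the root it also produces a polynomial $q$. We write $v',v''$ for the left and right child of $v$.

**Type I.** A record consists of three affine functions $(\lambda,u,\varphi)$. Leaf $i$ stores $(\lambda_i,u_i,\lambda_i-u_i)$. Using four tests, an inner node selects the larger of $\lambda',\lambda''$, the smaller of $u',u''$, and the largest of $\varphi',\varphi'',\lambda'-u''$. At the root we put $q=\varphi$.

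**Type II.** For an interval $A$ of indices, define

$$\mu_A=\frac{\sum_{i\in A}w_iy_i}{\sum_{i\in A}w_i},\qquad e_A=\sum_{i\in A}w_i(y_i-\mu_A)^2 .$$

These are polynomials in $x$ of degree at most one and two. Their coefficients are available in constant time from prefix sums of $w_i$, $w_iy_i$ and $w_iy_i^2$, which are computed once.

Node $v$ represents a partition of $I_v$ into intervals called *blocks*. A leaf has a single block. An inner node takes the blocks of its children and pools those in one interval $A_v$. This interval is either empty or a union of blocks meeting both children. The record consists of $A_v$ and the sum $E_v$ of $e_A$ over all blocks $A$ of $v$. For a given partition, $\mu_i$ denotes the mean $\mu_A$ of the block containing $i$.

At a node $v$ of height $j\ge1$, two queries take time $O(j)$.

- *The block containing $i$.* This is the first pooled interval containing $i$ on the path from $v$ to leaf $i$. If there is none, it is $\{i\}$.
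- *The sum $E_v(l)$ of $e_A$ over the blocks up to a block end $l$.* If $l=\max I_v$, it is $E_v$. Otherwise it is $E_{v'}(l)$ for $l\in I_{v'}$, and $E_v-E_{v''}+E_{v''}(l)$ for $l\in I_{v''}$. We put $E_v(l)=0$ for $l<\min I_v$.

We use binary search in the following form. Let numbers $\phi_i$ be nondecreasing in $i$ and constant on blocks. Binary search finds two neighbouring positions with the answers "$\le0$" and "$\ge0$". The positions just outside the interval are given these answers by convention. If the two positions lie in one block, then $\phi$ vanishes on it, and we move to its left end. The result is a block boundary with $\phi\le0$ to its left and $\phi\ge0$ to its right. We call it a *split* for $\phi$.

Let $i_0=\max I_{v'}$, and let the $\mu_i$ refer to the partitions of the children. Put

$$\Gamma(\zeta)=\sum_{i\in I_{v''}}w_i(\zeta-\mu_i)^+-\sum_{i\in I_{v'}}w_i(\mu_i-\zeta)^+ .$$

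To obtain the sign of $\Gamma(\zeta)$ for an affine $\zeta$, find splits of both children for $\mu_i-\zeta$. If $A$ is the interval between these splits, then

$$\Gamma(\zeta)=\sum_{i\in A}w_i(\zeta-\mu_i)=\sum_{i\in A}w_i(\zeta-y_i). \tag{6}$$

The right-hand side is affine and can be submitted to a test.

> **Algorithm 2: Merge (type II)**
>
> 1. Test $\mu_{i_0+1}-\mu_{i_0}$. If the answer is "$\ge0$", return $A_v=\emptyset$ and $E_v=E_{v'}+E_{v''}$.
> 2. Find splits of both children for $\phi_i=\Gamma(\mu_i)$. Let $[a,b]$ be the interval between them.
> 3. If necessary, enlarge $[a,b]$ by the blocks containing $i_0$ and $i_0+1$.
> 4. Return $A_v=[a,b]$ and $E_v=E_{v'}(a-1)+e_{[a,b]}+E_{v''}-E_{v''}(b)$.

At the root we also impose the bounds. We find a split of the root's partition for $\mu_i-\beta_0$ and, to the right of it, a split for $\mu_i-\beta_1$. Define affine functions $h^\circ_i$ to be $\beta_0$ before the first split, $\mu_i$ between the splits, and $\beta_1$ after the second. The prefix sums and two queries $E_v(\cdot)$ then give

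$$q=q_0+\sum_{i=1}^p w_i(y_i-h^\circ_i)^2 .$$

For either type, the Merge step at height $j$ takes at most $c_0j^3$ operations, tests included, where $c_0\geq1$ depends only on $d$. Indeed, there are at most two nested binary searches, and each probe needs a query of cost $O(j)$.

### 3.2 The Minimise algorithm

A node is *finished on $C$* if it is a leaf, or if its children are finished on $C$ and its record comes from a Merge step whose answers are all true throughout $C$. This property persists when $C$ shrinks. The set $\mathcal U$, kept in lists by height, contains the nodes not yet finished.

Minimise works in phases, each of which halves an upper bound on $|\mathcal U|$. It collects a set $X$ of candidate points, together with their values of $\Psi$, and a set $S$ of affine minorants of $\Psi$.

> **Algorithm 3: Minimise**$(C,t_0,\mathcal U)$
>
> 1. $X\leftarrow\emptyset$; $S\leftarrow\emptyset$.
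> 2. **For** each phase $t=t_0,\dots,\log_2p$:
>    - Put $J\leftarrow t+2$, $\tau\leftarrow c_0J^3$ and $\eta\leftarrow1/(4\tau J^2)$.
>    - **For** $j=1,\dots,\min\{J,\log_2p\}$, start Merge at all nodes of $\mathcal U$ of height $j$ whose children are finished. Repeat the following round while one of them is running:
>      - (a) Advance each Merge step to its next test or to its end. Remove completed nodes from $\mathcal U$.
>      - (b) Call **Settle** to answer all but a fraction $\eta$ of the pending tests.
>      - (c) Abandon the Merge steps whose test was not answered.
> 3. $(x,S')\leftarrow$ **Finish**$(C,q)$. Add $x$ to $X$ and $S'$ to $S$.
> 4. Return a point of $X$ with least value of $\Psi$, together with $S$.

Abandoned nodes stay in $\mathcal U$ and are started afresh later.

### 3.3 The Cut and Settle steps

The Cut step shrinks $C$ so that a given affine function has a known weak sign on it. It updates the variables $C$, $X$ and $S$ of the current call of Minimise.

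> **Algorithm 4: Cut**$(f)$, called in phase $t$
>
> 1. If $f\ge0$ on $C$ or $f\le0$ on $C$, return that answer.
> 2. $(x,S')\leftarrow$ **Minimise**$(C\cap\{f=0\},\,t,\,\text{a copy of }\mathcal U)$. Add $x$ to $X$ and $S'$ to $S$.
> 3. Find a minimiser $x^-$ over $C$ of the pointwise maximum $\max S'$.
> 4. Replace $C$ by one of $C\cap\{f\ge0\}$ and $C\cap\{f\le0\}$ that contains $x^-$. Return the corresponding answer.

Lines 1 and 3 are linear programs in at most $d+1$ variables. The recursive call reuses the records of the finished nodes and does not alter them. It writes records only at nodes of $\mathcal U$, and on return these nodes are marked unfinished again. The caller's suspended Merge steps are kept in the caller's own workspace.

Settle is Megiddo's multidimensional search [15]. It answers many tests with few cuts and is described in Lemma 4.

### 3.4 The Finish step

This step minimises $\psi=f_0+\kappa\max\{q,0\}$ over $C$. It inspects every nonempty flat $A$ obtained by intersecting at most $d$ constraint hyperplanes of $C$, including $A=\mathbb R^d$. Let $A_0$ be the space of directions of $A$ along which $f_0$ is constant. If the Hessian of $q$ is positive definite on $A_0$, which includes the case $A_0=\{0\}$, put

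$$\Lambda_A=\{x\in A:\nabla q(x)\perp A_0\}.$$

This flat has exactly one point in each nonempty level set of $f_0$ on $A$. It is therefore a point or a line.

If $\Lambda_A\cap C$ is nonempty, the minimum of $\psi$ on it is attained at an endpoint, at an isolated zero of $q$, or at an isolated stationary point of $f_0+\kappa q$ along the line. Finish returns the best point $x$ found over all $A$, together with

$$S'=\{f_0,\ f_0+\kappa T_x\},\qquad T_x(x')=q(x)+\langle\nabla q(x),x'-x\rangle .$$

Square roots occur only here, and only if $q$ is not affine.

### 3.5 The Correction step

Now $s$ is fixed. Put $y_i=F_i-\langle s,g_i\rangle$ and $h_m=1-|s|$. For the region (3), compute the weighted isotonic regression of $y_1,\dots,y_{m-1}$ by pooling adjacent violators [3], and truncate it to $[0,1-|s|]$.

For a band, let $I=\{i<m:z_i\in M\}$, and put $\underline h_i=\max_{l\le i}\lambda_l(s)$ and $\overline h_i=\min_{l\ge i}u_l(s)$. With empty maxima equal to $-\infty$, compute

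$$\delta^*=\max\Big\{0,\ \max_{i\le j;\ i,j\in I}\frac{y_i-y_j}2,\ \max_{i\in I}(y_i-\overline h_i),\ \max_{i\in I}(\underline h_i-y_i)\Big\},$$

$$h_i=\max\Big\{\underline h_i,\ \max_{l\le i,\ l\in I}y_l-\delta^*\Big\}\qquad(1\le i<m).$$

## 4 Analysis of the algorithms

We first prove that the algorithm is exact and then count its operations.

### 4.1 Preliminaries

We work on a real random access machine with unit cost for arithmetic operations, comparisons and square roots. Implied constants depend only on $d$ and the number of inequalities describing $P$, hence only on $k$ in Algorithm 1. Medians are found in linear time [6].

Put $p_t=p2^{-t}$. A call Minimise$(C,t_0,\mathcal U)$ is *admissible* if $C\subseteq P$ is a nonempty polytope, $|\mathcal U|\le p_{t_0}$, and all nodes outside $\mathcal U$ are finished on $C$. The call in Algorithm 1 is admissible.

A partition of an interval $I$ is *valid at $x$* if, at $x$, the means $\mu_i$ are nondecreasing and

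$$\rho_l=\sum_{i\in I,\ i\le l}w_i(y_i-\mu_i)\ge0\qquad\text{for all }l\in I.$$

The sums $\rho_l$ always vanish at block ends. These are the classical optimality conditions of isotonic regression [3].

### 4.2 Correctness of the algorithm

The first lemma reduces Problem 1 to Problem 3. The band case of part (a) follows the proof of Lemma 1 in [16], and part (b) is a standard exact penalty argument.

**Lemma 1.**

*(a) Let $\Phi$ be given by (4) or (5). Then $s\in\Delta$ is feasible for Problem 1 if and only if $\Phi(s)\le0$. Moreover, $\Phi(0)<0$.*

*(b) In Problem 3, suppose that $0\in P$, that $\Phi(0)=-\gamma<0$ and $\kappa=2/\gamma$, and that $f_0$ is linear with $f_0\ge-1$ on $P$. Then every minimiser of $\Psi$ minimises $f_0$ over $\{x\in P:\Phi(x)\le0\}$.*

*Proof.* (a) For (5), the equivalence is the definition of $\Phi$. Taking $h_i=F_i$ gives $\Phi(0)=-c$.

For (4), put $h_0=0$. A feasible $h$ satisfies $\lambda_i\le h_i\le h_j\le u_j$ for $i\le j$, so $\Phi(s)\le0$. Conversely, if $\Phi(s)\le0$, then $h_i=\max_{l\le i}\lambda_l$ for $0<i<m$, with $h_m=1-|s|$, is feasible. At $s=0$ all differences $\lambda_i-u_j$ with $i\le j$ are negative, because $L_i<F_i<U_i$ and $0\le F_1\le\dots\le F_m=1$.

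(b) Suppose that $\Phi(x)>0$, and put $x'=\gamma x/(\gamma+\Phi(x))\in P$. Convexity gives $\Phi(x')\le0$. Hence

$$\Psi(x')=f_0(x)-\frac{\Phi(x)}{\gamma+\Phi(x)}f_0(x)\le f_0(x)+\frac{\Phi(x)}\gamma<\Psi(x).$$

So every minimiser lies in $\{\Phi\le0\}$, and there $\Psi=f_0$. □

The next two lemmas show that Merge is correct however ties are answered.

**Lemma 2.** *In type II, the partition of a node finished on $\{x\}$ is valid at $x$.*

*Proof.* We use induction on the height, the claim being trivial for leaves. All functions are evaluated at $x$. The concatenation of the children's partitions satisfies $\rho_l\ge0$. If line 1 of Algorithm 2 returns, its means are also nondecreasing, and we are done.

Otherwise $\mu_{i_0+1}\le\mu_{i_0}$. The first sum in $\Gamma$ is nondecreasing, and strictly increasing on $[\mu_{i_0+1},\infty)$. The second is nonincreasing, and strictly decreasing on $(-\infty,\mu_{i_0}]$. Thus $\Gamma$ is continuous and strictly increasing on $\mathbb R$. Since $\Gamma(\mu_{i_0+1})\le0\le\Gamma(\mu_{i_0})$, it has a unique zero $\zeta^*\in[\mu_{i_0+1},\mu_{i_0}]$.

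In each child, $\Gamma(\mu_i)$ is therefore nondecreasing in $i$ and has the sign of $\mu_i-\zeta^*$. Line 2 yields

$$\mu_i\le\zeta^*\ \text{ for }i<a\text{ and for }i_0<i\le b,\qquad \mu_i\ge\zeta^*\ \text{ for }a\le i\le i_0\text{ and for }i>b. \tag{7}$$

Line 3 preserves (7), because $\mu_{i_0+1}\le\zeta^*\le\mu_{i_0}$. Now (6) with $\zeta=\zeta^*$ shows that $\mu_{[a,b]}=\zeta^*$. By (7), the means after pooling are nondecreasing.

Pooling leaves $\rho_l$ unchanged outside $[a,b]$. For $l\in[a,b]$ it increases $\rho_l$ by

$$\sum_{i=a}^lw_i(\mu_i-\zeta^*)=\sum_{i=l+1}^bw_i(\zeta^*-\mu_i).$$

By (7), the left side is nonnegative if $l\le i_0$, and the right side is nonnegative if $l>i_0$. □

**Lemma 3.** *Let $x\in P$, and let the root be finished on $\{x\}$. Then $q$ is a convex polynomial of degree at most two, $q(x)=\Phi(x)$, and $T_x\le\Phi$ on $P$.*

*Proof.* In type I, induction shows that at $x$ the record of $v$ attains $\max\lambda_i$, $\min u_i$ and $\max_{i\le j}(\lambda_i-u_j)$ over $I_v$. Thus $q$ is one of the affine functions in the definition of $\Phi$, and it is maximal at $x$.

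In type II, $q$ is convex by its definition. Use the inner product with weights $w_i$, and put $r=y(x)-h^\circ(x)$. Let $x'\in P$, and let $h'$ be feasible in the definition of $\Phi(x')$. We claim that

$$\langle r,\,h'-h^\circ(x')\rangle\le0. \tag{8}$$

Write $r=(y(x)-\mu(x))+(\mu(x)-h^\circ(x))$. The first summand is orthogonal to $h^\circ(x')$, which is constant on blocks. By Lemma 2 and summation by parts, its product with $h'$ is

$$-\sum_{l<p}\rho_l\,(h'_{l+1}-h'_l)\le0.$$

The second summand vanishes between the two splits. Before the first split it is nonpositive, while $h'_i-h_i^\circ(x')=h_i'-\beta_0(x')\ge0$. After the second split both signs are reversed. This proves (8), and so

$$\|y(x')-h'\|^2\ \ge\ 2\langle r,y(x')-h'\rangle-\|r\|^2\ \ge\ 2\langle r,y(x')-h^\circ(x')\rangle-\|r\|^2 .$$

The last expression is the tangent at $x$ of $\|y-h^\circ\|^2$, evaluated at $x'$. Since $q_0$ also lies above its tangent, $\Phi(x')\ge T_x(x')$. In particular $\Phi(x)\ge q(x)$. Equality holds because $h^\circ(x)$ is feasible at $x$. □

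The following search lemma is due to Megiddo [15]. We include its proof because our cuts give only weak signs.

**Lemma 4.** *Given $\nu$ affine functions on $\mathbb R^d$ and $\eta\in(0,1/2]$, one can determine a weak sign, valid on the resulting polytope $C$, for all but at most $\eta\nu$ of them. This takes $O(\log(1/\eta))$ cuts and $O(\nu\log(1/\eta))$ further operations.*

*Proof.* Put $\chi_0=1$ and $\chi_j=\chi_{j-1}^2/6$. Suppose the functions are written as affine expressions in $j$ linear forms $\xi_1,\dots,\xi_j$. We show by induction that at most $2^j$ cuts and $O(\nu)$ operations settle at least $\chi_j\nu$ of them. Repeating this with $j=d$ on the remaining functions proves the lemma.

For $j=0$ the functions are constants. Let $j\ge1$. If at least half of them have coefficient zero at $\xi_j$, apply the induction hypothesis to those. Otherwise keep the others and scale their coefficient at $\xi_j$ to 1. If only one is kept, cut with it. If $j=1$, a cut with the function of median constant term settles at least half of those kept.

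For $j\ge2$, let $\alpha$ be a median of the coefficients at $\xi_{j-1}$. Form at least $\nu/6$ disjoint pairs $f,g$ whose coefficients lie weakly on opposite sides of $\alpha$. For each pair, choose $\theta\in[0,1]$ such that $f^+=\theta f+(1-\theta)g$ has coefficient $\alpha$, and put $f^-=f-g$.

All $f^-$ are expressions in $\xi_1,\dots,\xi_{j-1}$. All $f^+$ are expressions in the $j-1$ forms $\xi_1,\dots,\xi_{j-2},\xi_j+\alpha\xi_{j-1}$. Apply the induction hypothesis to the $f^-$, and then to the $f^+$ of those pairs whose $f^-$ was settled. Both are then settled for at least $\chi_j\nu$ pairs. Finally,

$$f=f^++(1-\theta)f^-,\qquad g=f^+-\theta f^-.$$

Equal signs therefore settle $f$, and opposite signs settle $g$. □

Next we show that the abandoned Merge steps do little harm.

**Lemma 5.** *In an admissible call, $|\mathcal U|\le p_t$ throughout phase $t$. All recursive calls are admissible, and the root is finished after the last phase.*

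*Proof.* We use induction on $\dim C$, and within a call induction on $t$. Suppose $|\mathcal U|\le p_t$ at the start of phase $t$. The bound persists during the phase, since $\mathcal U$ only shrinks.

Cut recurses only if $f$ takes both signs on $C$. Then $C\cap\{f=0\}$ is nonempty and has smaller dimension, so the recursive call is admissible and returns. All answers given to Merge are true on the current polytope, so nodes removed from $\mathcal U$ are finished on it.

Each height has at most $\tau$ rounds with tests, and each round abandons at most $\eta p_t$ nodes. The phase thus abandons at most $J\tau\eta p_t=p_t/(4J)$ nodes.

A node of height at most $J$ that remains unfinished was either abandoned or had an unfinished child. By induction on the height, it is an abandoned node or an ancestor of one. Each abandoned node accounts for at most $J$ such nodes, so there are at most $p_t/4$ of them. The whole tree has at most $p2^{-J}=p_t/4$ nodes of height greater than $J$.

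Hence $|\mathcal U|\le p_t/2=p_{t+1}$ after the phase. After phase $\log_2p$, the set $\mathcal U$ is empty. □

We call $(x,S)$ a *certified solution on $C$* if $x\in C$, if $S$ is a finite set of affine functions that are at most $\Psi$ on $P$, and if $\max S\ge\Psi(x)$ everywhere on $C$. In that case $x$ minimises $\Psi$ on $C$.

**Lemma 6.** *If the root is finished on a nonempty polytope $C\subseteq P$, then Finish returns a certified solution on $C$.*

*Proof.* By Lemma 3, $\psi=\Psi$ on $C$. Let $x^*$ minimise $\psi$ on $C$, and let $K$ be the set of minimisers of $q$ on $C\cap\{f_0=f_0(x^*)\}$. Every point of $K$ minimises $\psi$ on $C$.

Choose $\tilde x\in K$ in a face of $C$ of least possible dimension. Then $\tilde x$ lies in the relative interior of this face, whose affine hull $A$ is one of the flats inspected. Consequently $\nabla q(\tilde x)\perp A_0$.

Suppose the Hessian form of $q$ vanished on a nonzero direction in $A_0$. Then $q$ and $f_0$ would be constant on the line through $\tilde x$ in that direction. Since $C$ is bounded, this line would meet a smaller face in a point of $K$, a contradiction. So the Hessian is positive definite on $A_0$, and $\tilde x\in\Lambda_A$. The returned point $x$ therefore minimises $\psi$ on $C$.

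By Lemma 3, both members of $S'$ are at most $\Psi$ on $P$. The convex function $\sigma=\max S'$ satisfies $\sigma(x')=\psi(x')+O(\|x'-x\|^2)$. If $\sigma(x')<\psi(x)$ for some $x'\in C$, then $\sigma$ would decrease at least linearly from $x$ towards $x'$. So would $\psi$ near $x$, which is impossible. □

**Lemma 7.** *An admissible call of Minimise returns a certified solution on its input polytope.*

*Proof.* We use induction on the dimension. Let $C_0\supset C_1\supset\dots\supset C_b$ be the successive polytopes of the call. Let $f_i$ be the function used in the cut from $C_{i-1}$ to $C_i$. By the induction hypothesis, this cut obtains a certified solution $(x_i,S_i)$ on $C_{i-1}\cap\{f_i=0\}$. Put $\sigma_i=\max S_i$, and let $x_i^-\in C_i$ be the minimiser of $\sigma_i$ on $C_{i-1}$ found by the cut.

Take $z\in C_{i-1}\setminus C_i$. The segment from $x_i^-$ to $z$ meets $\{f_i=0\}$ at some point $z'\in C_{i-1}$. By convexity,

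$$\Psi(x_i)\le\sigma_i(z')\le\max\{\sigma_i(x_i^-),\sigma_i(z)\}=\sigma_i(z).$$

By Lemmas 5 and 6, Finish supplies a certified solution $(x_{b+1},S_{b+1})$ on $C_b$. Every point of $C_0$ lies in $C_b$ or in one of the sets $C_{i-1}\setminus C_i$. Hence the maximum of $S=\bigcup_iS_i$ is at least $\min_i\Psi(x_i)$ throughout $C_0$, as required. □

These lemmas give the first half of the main result.

**Theorem 8.** *For every region $B$ of the form (2) or (3), Algorithm 1 returns exact solutions $s_{opt}$ and $\mathcal H_{opt}$ of Problems 1 and 2. Its lines 2 and 3 solve every instance of Problem 3 exactly.*

*Proof.* Lemma 7 gives the statement on Problem 3, and Lemma 1 then gives the optimality of $s$. It remains to check the Correction step.

For (3), pooling adjacent violators yields a valid partition [3]. The proof of Lemma 3, with $x'=x=s$, shows that its truncated means are optimal.

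For (2), a nondecreasing sequence $h_1,\dots,h_{m-1}$ is feasible exactly when $\underline h\le h\le\overline h$. Also $\mathcal F_i-F_i=h_i-y_i$. Each term in the definition of $\delta^*$ is thus a lower bound for the objective of Problem 2.

The computed sequence $h$ is nondecreasing and at least $\underline h$. It is at most $\overline h$, since $\underline h\le\overline h$ and $y_l-\delta^*\le\overline h_l\le\overline h_i$ for $l\le i$ with $l\in I$. For $i\in I$ we have $h_i\ge y_i-\delta^*$ by construction. We also have $h_i\le y_i+\delta^*$, since $\underline h_i\le y_i+\delta^*$ and $y_l-y_i\le2\delta^*$ for $l\le i$ in $I$. So the lower bound is attained. □

### 4.3 Runtime analysis

The number of cuts per phase grows polynomially in $t$, while the cost of a cut falls exponentially. This gives the second half of the main result.

**Theorem 9.** *For fixed $d$, Problem 3 is solved deterministically in time $O(p)$. For fixed $k$, given the ordered joint sample and the region $B$, Algorithm 1 runs in time $O(n)$. Time is measured in the model of Section 4.1, and no square roots are used for type I or for bands.*

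*Proof.* Building the tree and the prefix sums takes time $O(p)$. At first we exclude the linear programs, the Finish steps and the handling of $C$, $X$ and $S$. Let $R_e(t)$ be the worst-case remaining cost of an admissible call with $\dim C\le e$ that starts in phase $t$. Put $R_{-1}=0$.

Phase $t$ has $O(J\tau)=O(J^4)$ rounds. By Lemmas 4 and 5, each round makes $O(\log J)$ cuts and spends $O(p_t\log J)$ operations in Settle and on bookkeeping. Advancing the Merge steps costs $O(\tau p_t)$ over the whole phase. A cut needs $O(p_t)$ operations to copy and restore $\mathcal U$, and makes at most one recursive call. Therefore

$$R_e(t)\le\sum_{t'=t}^{\log_2p}O\big((t'+2)^5\big)\,\big(p2^{-t'}+R_{e-1}(t')\big).$$

For fixed $b$ we have $\sum_{t'\ge t}2^{-t'}(t'+2)^b=O(2^{-t}(t+2)^b)$. Induction on $e$ gives

$$R_e(t)=O\big(p\,2^{-t}(t+2)^{5(e+1)}\big),$$

and in particular $R_d(0)=O(p)$.

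Now consider the excluded work. Each call makes $O(\log^6p)$ cuts, and the recursion has at most $d+1$ levels. So the total number of calls, the number of inequalities describing any polytope, and the sizes of all sets $X$ and $S$ are $(\log p)^{O(1)}$. Finish takes time polynomial in these quantities. So do the linear programs, by enumeration of their bases. The excluded work is thus $(\log p)^{O(1)}=O(p)$.

In Algorithm 1 we have $d=k$ and $p=O(n)$. The values $F_i$, $g_i$ and $\Phi(0)$ are computed by linear scans. The Correction step takes linear time, by running maxima and minima or by pooling adjacent violators [12]. □

For unordered samples one sorts first, for a total time of $O(n\log n)$. This cannot be improved by algorithms that access the observations only through comparisons.

**Theorem 10.** *Let $k=1$ and $n_1=n_2=n/2$. Fix a positive critical value for the Kolmogorov-Smirnov, Cramér-von Mises or Anderson-Darling statistic. Every deterministic comparison tree that decides from the unordered samples whether $s_{opt}=1$ has depth at least $\frac13n\log_2n-O(n)$.*

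*Proof.* It suffices to consider samples without ties. We have $s_{opt}=1$ exactly when the test accepts $G_e$. The numbers $W_i=\frac n2(F_e-G_e)(z_i)$, with $W_0=0$, form a walk with steps $\pm1$ ending at $W_n=0$. The three statistics are

$$\frac{\max_i|W_i|}{\sqrt n},\qquad\frac1{n^2}\sum_{i<n}W_i^2,\qquad\sum_{i<n}\frac{W_i^2}{i(n-i)}.$$

If the two samples alternate, then $|W_i|\le1$ and all three tend to zero. For large $n$, at least $((n/2)!)^2$ orderings are therefore accepted.

If $r$ consecutive observations belong to one sample, the walk visits $r+1$ consecutive integers. Then $\max|W_i|\ge r/2$ and $\sum W_i^2\ge r^3/12$. For each of the three tests, acceptance thus forces $r\le r_0$ for some $r_0=O(n^{2/3})$.

The comparisons leading to an accepting leaf define a partial order, all of whose linear extensions are accepted. The elements of any antichain are consecutive in some linear extension. An antichain therefore has at most $r_0$ elements from each sample.

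By Dilworth's theorem [8], the order can be partitioned into at most $2r_0$ chains. It then has at most $(2r_0)^n$ linear extensions. Hence the number of leaves is at least

$$\frac{((n/2)!)^2}{(2r_0)^n}\ge\Big(\frac{n}{4\mathrm e\,r_0}\Big)^n .$$

Taking binary logarithms proves the claim. □

## 5 Application

Problem 3 contains several other estimation problems.

**Corollary 11.** *For ordered data and in the model of Section 4.1, each of the following can be computed exactly and deterministically in time $O(n)$.*

*(a) The Patra-Sen estimator [19] for a given tuning constant $c_n>0$, provided the values of the known component $F_b$ at the observations are given.*

*(b) For fixed $k$, a solution of Problem 1 for the Kuiper region*
$$\max_{i\le m}(\mathcal F_i-F_i)-\min_{i\le m}(\mathcal F_i-F_i)\le\delta$$
*or for the Watson region*
$$\min_{\vartheta\in\mathbb R}\sum_{i\le m}w_i(\mathcal F_i-F_i-\vartheta)^2\le c,$$
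*where $\delta$, $c$ and the $w_i$ are given and positive.*

*(c) A least squares fit in the partly linear monotone model [13], that is, a minimiser of $\sum_{i=1}^n(Y_i-\langle x,X_i\rangle-h_i)^2$ over $h_1\le\dots\le h_n$ and $x\in P$. Here the number $d$ of covariates is fixed, and $P$ is a nonempty bounded polytope given by $O(1)$ inequalities.*

*Proof.* (a) Let $z_i$ be the distinct observations and $w_i$ their relative frequencies. By equations (3) and (7) of [19], the estimator is $1-s$ for the largest $s\in[0,1]$ with

$$\min\Big\{\sum_iw_i\big(F_i-sF_b(z_i)-h_i\big)^2:\ 0\le h_1\le\dots\le h_m\le1-s\Big\}-\frac{c_n^2}n\le0.$$

The left side is of type II and equals $-c_n^2/n$ at $s=0$. Apply Lemma 1(b) and Theorems 8 and 9.

(b) Add a parameter $\vartheta$, so that $d=k+1$. The Kuiper condition holds exactly when, for some $\vartheta\in[-\delta/2,\delta/2]$, the mixture lies in the band with bounds $F_i+\vartheta\pm\delta/2$. With these bounds, (4) is of type I in $(s,\vartheta)$.

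For the Watson condition, a minimising $\vartheta$ lies in $[-1,1]$. Use (5) with $y_i=F_i+\vartheta-\langle s,g_i\rangle$ and $q_0=w_m\vartheta^2-c$.

In both cases $\Phi(0,0)<0$, so Lemma 1(b) and Theorems 8 and 9 apply.

(c) Use type II with $y_i=Y_i-\langle x,X_i\rangle$, $w_i=1$, $f_0=q_0=0$ and $\kappa=1$. Choose constants $\beta_0,\beta_1$ that bound all $y_i$ on $P$. They can be found in time $O(n)$ from the vertices of $P$. They do not restrict the fit, since an isotonic regression lies within the range of its data. Theorems 8 and 9 give $x$, and pooling adjacent violators gives $h$. □

## 6 Conclusion

For ordered samples and any fixed number of simulations, demixing can be carried out exactly with a linear number of operations, both for bands and for weighted sums of squares. This removes the precision parameter from the theorem of Munteanu and Wornowizki. It also answers their question for the two-sample Cramér-von Mises and Anderson-Darling statistics with weights taken from the original samples.

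The result concerns the number of operations. We have not implemented the algorithm or analysed its bit complexity, and its constant grows very quickly with $k$. The one-sample Anderson-Darling statistic, whose weight function depends on the mixture itself, is not of the form (3) and is not covered. That case and a better dependence on $k$ remain open.
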